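\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\emb}{\mathcal{E}_{\mathrm{emb}}}
\newcommand{\agr}{\mathcal{E}_{\mathrm{agr}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{The Exact Cost of Condorcet Cycles in Reward Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

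\begin{document}
\maketitle

\begin{abstract}
A reward model in RLHF loses accuracy in two ways. Its embedding merges responses that annotators treat differently, and its scalar output cannot follow cyclic preferences. For a restricted class of rewards, Dong, Yu and Poupart (2026) bounded the excess cross-entropy loss from below in terms of the squared embedding error and the probability of a Condorcet cycle with margin $\delta$. We determine the best possible bound in these quantities. It has a closed form, holds for every reward, and is attained at every margin and every feasible pair of values. Its cycle term is at least three times the earlier one. As a function of the cycle probability, this term is a convex polygon with one vertex for each odd number of responses. When preferences are pooled from Bradley--Terry annotators, the cycle term remains optimal at every margin at which such annotators can produce a cycle. We also obtain the exact frontier between embedding loss and agreement cost. The lower bounds apply unchanged to direct preference optimization (DPO).
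\end{abstract}

\section{Introduction}

How much loss must a reward model incur when a given fraction of response triples form Condorcet cycles? A reward $r(x,y)=g(\phi_d(x,y))$ sees a response only through an embedding $\phi_d$, and it places the responses to each prompt on a line. \citet{dong} separated the errors caused by these two features. Their main theorem states that
\begin{equation}\label{eq:old}
\gL(r)-\gL^\ast\ \ge\ 2e_d+\tfrac{\ell_\delta^2}{2}\,\bar P_d^\delta\qquad\text{for all }r\in\mathcal R_d .
\end{equation}
Here $e_d$ is the squared embedding error, $\bar P_d^\delta$ is a weighted probability of cycles with margin $\delta$, and $\ell_\delta=\log\frac{1+2\delta}{1-2\delta}$. The class $\mathcal R_d$ consists of the rewards that are never more confident about a pair than the embedded preferences are.

This bound leaves two gaps. First, $\mathcal R_d$ need not contain the reward that minimizes the loss. If $y_2$ ties with both $y_1$ and $y_3$ while $y_1$ beats $y_3$, then $\mathcal R_d$ contains only constant rewards, and these are not optimal. Second, the bound is not tight even on a single cycle. Its proof charges each triple separately and does not use the constraints on how cycles can overlap.

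We close both gaps. Let $P_d^\delta$ be the unweighted cycle probability and let $k_\delta=\KL(\frac12+\delta\,\|\,\frac12)$. We prove that every reward built on $\phi_d$ satisfies
\[
\gL(r)-\gL^\ast\ \ge\ 2e_d+k_\delta\,\Lambda(P_d^\delta),
\]
where $\Lambda$ is the piecewise linear function through the points
\[
\Bigl(\tfrac14\bigl(1-\tfrac1{m^2}\bigr),\ 1-\tfrac1m\Bigr),\qquad m=1,3,5,\dots
\]
Theorem~\ref{thm:main} also gives the exact nonlinear dependence on $e_d$. Theorem~\ref{thm:sharp} shows that the resulting bound is attained for every feasible $(\delta,e_d,P_d^\delta)$. The extremal preferences are regular tournaments, in which each response beats exactly half of the others. These exist only for odd $m$, which explains the form of $\Lambda$.

The proof has two regimes. For cycle probabilities up to $\frac29$, we apply the Hodge identity to the signed square root of the loss, which removes any need for bounded rewards. Above $\frac29$, we reduce to weighted tournaments, bound the gain available to any reward by a dual certificate, and use a parity argument at a single vertex.

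\section{Related Work}

\paragraph{Alignment with Social Choice}
\citet{sith} relate the Bradley--Terry optimum to the Borda count, and \citet{liu} show that Condorcet cycles obstruct reward-based alignment and are typical in a random preference model. \citet{pukdee} study what Bradley--Terry learning recovers under misspecification. The closest work to ours is \citet{dong}. The setting, the loss decomposition and the cycle statistics used here are theirs.

\paragraph{Cyclic Preferences and Approximation Error}
The Hodge decomposition of pairwise comparisons is developed in \citet{jiang}. \citet{xing} uses it to expand the optimal loss to second order when all log-odds are small. \citet[Theorem~9]{wills} bound the excess loss below by $\eta^2/6$ times the mean squared cycle sum of the log-odds, provided that all true and predicted probabilities lie in $(\eta,1-\eta)$. For Condorcet cycles this gives $\frac32\eta^2\ell_\delta^2$ times the cycle probability, with $\eta<\frac12-\delta$. Our linear coefficient $3k_\delta$ is larger and requires no boundedness. Cycle sums also detect misspecification that produces no Condorcet cycle, which our bounds do not address.

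\paragraph{Extremal Tournaments}
The formula for the number of cyclic triples in a tournament goes back to \citet{kendall}. We use the weight-shifting method of \citet{zykov} and \citet{motzkin}. \citet{bollobas} used it to obtain a polygonal relation between clique densities in undirected graphs, and his argument is the model for our reduction and for the first step of Lemma~\ref{lem:parity}. Our dual certificate is motivated by the maximum-entropy description of the Bradley--Terry model; see \citet{aldous}. The three-voter profile behind our examples is an instance of \citet[Theorem~E.1]{chind}.

\section{RLHF Pipeline}

We follow the notation of \citet{dong}. The prompt space $\gX$ and the response space $\gY$ are standard Borel, and all maps are measurable. In every expectation, $x\sim\nu$ and the responses are conditionally independent draws from $\mu_x$. Logarithms are natural, $F(t)=1/(1+e^{-t})$, and $\KL(p\|q)$ is the divergence between Bernoulli distributions.

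\paragraph{Preference Model}
A \emph{preference} is a map $p:\gX\times\gY^2\to[0,1]$ with $p(x,y,y')+p(x,y',y)=1$. The true preference is denoted by $\bar p$. We call it \emph{pooled} if
\[
\bar p(x,y,y')=\frac1n\sum_{i=1}^nF\bigl(u_i(x,y)-u_i(x,y')\bigr)
\]
for some $n$ and some utilities $u_1,\dots,u_n$. This is the model of \citet{dong}. Our lower bounds hold for all preferences.

\paragraph{Reward Learning}
An embedding is a map $\phi_d:\gX\times\gY\to\R^d$. A reward is \emph{built on} $\phi_d$ if $r(x,y)=g(x,\phi_d(x,y))$ for some real-valued head $g$, which may ignore $x$. With $\Delta r=r(x,y)-r(x,y')$, the loss is
\[
\gL(r)=\E\bigl[-\bar p\log F(\Delta r)-(1-\bar p)\log(1-F(\Delta r))\bigr].
\]
The Bayes loss $\gL^\ast$ is the expected binary entropy of $\bar p$, so $\gL(r)-\gL^\ast=\E[\KL(\bar p\|F(\Delta r))]$. Let $\gG=\sigma(x,\phi_d(x,y),\phi_d(x,y'))$ and put
\[
\tilde p=\E[\bar p\mid\gG],\qquad e_d=\E[(\bar p-\tilde p)^2].
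\]
Since $y$ and $y'$ are exchangeable, we may choose a version of $\tilde p$ that is itself a preference.

\section{The Exact Representation-Rationalizability Bound}\label{sec:main}

This section answers the following question.
\begin{center}
\textit{What is the smallest excess loss compatible with a given embedding error and cycle probability?}
\end{center}

\begin{defn}\label{def:cycle}
Fix $\delta\in(0,\frac12)$. A triple $(y_1,y_2,y_3)$ is a \emph{$\delta$-cycle} of $p$ at $x$ if $p(x,y_1,y_2)$, $p(x,y_2,y_3)$ and $p(x,y_3,y_1)$ are all at least $\frac12+\delta$ or all at most $\frac12-\delta$. Let $P^\delta(p)$ be the probability of this event, and write $P_d^\delta=P^\delta(\tilde p)$ and $P_\infty^\delta=P^\delta(\bar p)$. The quantity $\bar P_d^\delta$ in \eqref{eq:old} weights each $\delta$-cycle of $\tilde p$ by the smallest value of $\tilde p(1-\tilde p)$ on its three pairs. In particular, $\bar P_d^\delta\le(\frac14-\delta^2)P_d^\delta$.
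\end{defn}

A small instance shows the size of the gap in \eqref{eq:old}.

\begin{example}\label{ex:five}
Place five equally likely responses on a circle, and let each beat the next two with probability $0.6$. Take an injective embedding and $\delta=0.1$. Then $e_d=0$ and $P_d^\delta=\frac6{25}$, and the right side of \eqref{eq:old} is about $0.0047$. A constant reward pays $k_\delta$ whenever the two responses differ, so its excess loss is $\frac45k_\delta\approx0.0161$. Our theorem shows that no preference, embedding and reward with this cycle probability can do better.
\end{example}

We start from the known decomposition into embedding loss and agreement cost.

\begin{prop}[\citealp{dong}]\label{prop:dec}
Every reward built on $\phi_d$ satisfies
\[
\gL(r)-\gL^\ast=\underbrace{\E[\KL(\bar p\|\tilde p)]}_{\emb(\phi_d)}+\underbrace{\E[\KL(\tilde p\|F(\Delta r))]}_{\agr(\phi_d,r)}.
\]
\end{prop}

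The optimal bound is expressed through three functions.

\begin{defn}\label{def:functions}
For $v\in[0,\frac14]$, let
\[
K(v)=\KL\bigl(\tfrac12+\sqrt v\,\big\|\,\tfrac12\bigr)=\sum_{i\ge1}\frac{(4v)^i}{2i(2i-1)},\qquad k_\delta=K(\delta^2).
\]
For integers $j\ge1$, let
\[
\Lambda_j(P)=\Bigl(4j-\frac1j\Bigr)P-(j-1),\qquad \Lambda(P)=\sup_{j\ge1}\Lambda_j(P).
\]
For $\lambda\in[0,1]$ and $0\le e\le\frac14-\lambda\delta^2$, let
\[
\Phi_\delta(e,\lambda)=
\begin{cases}
\lambda k_\delta+(1-\lambda)K\bigl(\frac e{1-\lambda}\bigr),& e<(1-\lambda)\delta^2,\\[2pt]
K(e+\lambda\delta^2),& e\ge(1-\lambda)\delta^2.
\end{cases}
\]
\end{defn}

The series shows that $K$ is convex and that $K(v)-2v$ is nonnegative and nondecreasing. The line $\Lambda_j$ passes through $\bigl(\frac14(1-m^{-2}),1-m^{-1}\bigr)$ for $m=2j\pm1$, and its slope increases with $j$. Thus $\Lambda$ is the polygon from the introduction. It equals $3P$ on $[0,\frac29]$ and $\frac{15}2P-1$ on $[\frac29,\frac6{25}]$, and $\Lambda(\frac14)=1$.

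We can now state the main result. Proofs omitted from this section are in Appendix~\ref{app:main}.

\begin{thm}[Lower bound]\label{thm:main}
Fix a preference $\bar p$, an embedding $\phi_d$ and $\delta\in(0,\frac12)$. Then $P_d^\delta\le\frac14$ and $e_d+\delta^2\Lambda(P_d^\delta)\le\frac14$, and every reward built on $\phi_d$ satisfies
\begin{equation}\label{eq:main}
\gL(r)-\gL^\ast\ \ge\ \Phi_\delta\bigl(e_d,\Lambda(P_d^\delta)\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:chain}
\Phi_\delta\bigl(e_d,\Lambda(P_d^\delta)\bigr)\ \ge\ 2e_d+k_\delta\Lambda(P_d^\delta)\ \ge\ 2e_d+3k_\delta P_d^\delta\ \ge\ 2e_d+3\cdot\tfrac{\ell_\delta^2}2\bar P_d^\delta .
\end{equation}
\end{thm}

\begin{thm}[Sharpness]\label{thm:sharp}
Let $\delta\in(0,\frac12)$, $P\in[0,\frac14]$, $\lambda=\Lambda(P)$ and $0\le e\le\frac14-\lambda\delta^2$.
\begin{enumerate}
\item There is an instance with at most two prompts in which $e_d=e$, $P_d^\delta=P$, and the reward $r=0$ attains equality in \eqref{eq:main}.
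\item If $\delta<\frac16$ and $e+\lambda\delta^2<\frac1{36}$, there is a sequence of instances with pooled preferences along which $e_d\to e$, $P_d^\delta\to P$ and $\gL(0)-\gL^\ast\to\Phi_\delta(e,\lambda)$.
\item If $\delta\ge\frac16$, then $P_d^\delta=0$ for every pooled preference and every embedding.
\end{enumerate}
\end{thm}

\begin{rem}[Optimality in the original setting]
The reward $r=0$ always belongs to $\mathcal R_d$, and the instances in part~1 have $\bar P_d^\delta=(\frac14-\delta^2)P_d^\delta$. The same relation holds in the limit in part~2. Taking $e=0$, the cycle term is therefore optimal even for pooled preferences and $r\in\mathcal R_d$, at every margin where it can be nonzero. Letting $\delta\to0$ with $P=\frac29$ shows that the factor $3$ at the end of \eqref{eq:chain} is the best absolute constant.
\end{rem}

\begin{rem}[DPO extension]
The DPO loss of a policy $\pi$ is $\gL(r_\pi)$, where $r_\pi$ is a multiple of $\log(\pi/\pi_{\mathrm{ref}})$ \citep{dpo}. Our proofs allow the embedding to take values in any standard Borel space, including a space of feature sequences. Theorem~\ref{thm:main} thus applies to every policy whose implicit reward is finite and built on the embedding.
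\end{rem}

\subsection{The Cost of Rare Cycles}\label{sub:rare}

For fixed $\delta$, define
\[
h(t)=\sqrt{\KL\bigl(\tfrac12+\delta\,\big\|\,F(\min\{t,\ell_\delta\})\bigr)}.
\]
The function $h$ is nonincreasing, vanishes on $[\ell_\delta,\infty)$, and has $h(0)=\sqrt{k_\delta}$. Since $\KL(p\|q)$ increases in $p$ for $p\ge q$,
\begin{equation}\label{eq:edge}
\KL(p\|F(t))\ge h(t)^2\qquad\text{whenever }p\ge\tfrac12+\delta .
\end{equation}
The reward gaps around a triple sum to zero. Although $h$ is not convex, it satisfies Jensen's inequality for three such gaps.

\begin{lem}\label{lem:three}
If $t_1+t_2+t_3=0$, then $h(t_1)+h(t_2)+h(t_3)\ge3\sqrt{k_\delta}$.
\end{lem}

To add up the contributions of overlapping cycles, we use the Hodge identity \citep{jiang}. Let $B(x,y,y')$ be square integrable and antisymmetric in $(y,y')$. Write $B_{12}=B(x,y_1,y_2)$, and so on, and put $s(x,y)=\E[B(x,y,y')\mid x,y]$. Conditioning on $(x,y_2)$ gives $\E[B_{12}B_{23}]=-\E[s^2]$, so
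\begin{equation}\label{eq:hodge}
\E\bigl[(B_{12}+B_{23}+B_{31})^2\bigr]=3\E[B^2]-6\E[s^2].
\end{equation}
This yields the first segment of $\Lambda$, in a form that uses all margins at once.

\begin{prop}\label{prop:linear}
For every preference $p$, every $r:\gX\times\gY\to\R$ and every $\delta\in(0,\frac12)$,
\[
\E[\KL(p\|F(\Delta r))]\ \ge\ 3\int_0^{1/2}\ell_t\,P^t(p)\,dt\ \ge\ 3k_\delta P^\delta(p).
\]
\end{prop}

\begin{proof}
We may assume the left side is finite. The function $B=\sgn(p-\frac12)\sqrt{\KL(p\|F(\Delta r))}$ is antisymmetric. On a $\delta$-cycle, no two of $B_{12},B_{23},B_{31}$ have opposite signs. Hence \eqref{eq:edge} and Lemma~\ref{lem:three} give $(B_{12}+B_{23}+B_{31})^2\ge9k_\delta$. Let $\gamma$ be the supremum of the margins at which the triple is a cycle, with $\gamma=0$ if there are none. By \eqref{eq:hodge},
\[
9\,\E[K(\gamma^2)]\le3\E[B^2]\le3\,\E[\KL(p\|F(\Delta r))].
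\]
Finally, $\frac{d}{dt}K(t^2)=\ell_t$, so $\int_0^{1/2}\ell_tP^t(p)\,dt=\E[K(\gamma^2)]\ge k_\delta P^\delta(p)$.
\end{proof}

\subsection{The Cost of Frequent Cycles}\label{sub:frequent}

In Example~\ref{ex:five}, Proposition~\ref{prop:linear} gives $\frac{18}{25}k_\delta$, which is less than $\frac45k_\delta$. To obtain the remaining segments of $\Lambda$, we pass to finite graphs.

Consider an oriented graph on $\{1,\dots,N\}$ with real scores $r_i$ and a probability vector $\mu$. Put
\[
A(\mu)=2\sum_{i\to i'}\mu_i\mu_{i'}\,h(r_i-r_{i'})^2,\qquad
P(\mu)=6\sum_{\{i,i',i''\}\text{ cyclic}}\mu_i\mu_{i'}\mu_{i''}.
\]
We speak of a \emph{weighted tournament} if all weights are positive and every two vertices are joined by an arc. In that case let $S$ be the antisymmetric matrix with $S_{ii'}=1$ for $i\to i'$, and write
\[
s=S\mu,\qquad V=\sum_i\mu_is_i^2,\qquad\sigma_2=\sum_i\mu_i^2,\qquad\sigma_3=\sum_i\mu_i^3.
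\]
The quantity $V$ measures how far the tournament is from regular. Constant scores have cost $k_\delta(1-\sigma_2)$, and the next lemma limits what any other scores can save.

\begin{lem}\label{lem:dual}
Every weighted tournament satisfies $1-4P(\mu)=\sigma_3+3V$ and, for all scores,
\[
A(\mu)\ge k_\delta(1-\sigma_2-3V).
\]
\end{lem}

The identity is the weighted form of the formula of \citet{kendall}. The following inequality quantifies the fact that a tournament of even order cannot be regular.

\begin{lem}\label{lem:parity}
Let $j\ge2$ be an integer, $a=\frac1{2j+1}$ and $b=\frac1{2j-1}$. Every weighted tournament satisfies
\[
\sigma_3-(a+b)\sigma_2+ab+\tfrac75V\ge0 .
\]
\end{lem}

Together these lemmas give the full cycle bound.

\begin{thm}\label{thm:cycle}
For every preference $p$, every $r:\gX\times\gY\to\R$ and every $\delta\in(0,\frac12)$,
\[
\E[\KL(p\|F(\Delta r))]\ge k_\delta\,\Lambda(P^\delta(p)).
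\]
\end{thm}

\subsection{Embedding Loss in the Presence of Cycles}\label{sub:emb}

Pinsker's inequality gives $\emb\ge2e_d$, and this is nearly tight only on comparisons close to a tie. Cycles force a fraction of the comparisons away from a tie, so they also raise the embedding loss.

\begin{lem}\label{lem:emb}
Let $0\le\lambda\le\Prob(|\tilde p-\frac12|\ge\delta)$. Then $e_d+\lambda\delta^2\le\frac14$ and
\[
\emb(\phi_d)\ \ge\ \Phi_\delta(e_d,\lambda)-\lambda k_\delta\ \ge\ 2e_d .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\Lambda(P_d^\delta)$. The preference $\frac12+\delta\sgn(\tilde p-\frac12)\mathbf 1\{|\tilde p-\frac12|\ge\delta\}$ has the same $\delta$-cycles as $\tilde p$. Applying Theorem~\ref{thm:cycle} to it with the zero reward gives
\[
\lambda\le\Prob\bigl(|\tilde p-\tfrac12|\ge\delta\bigr).
\]
Since $\Lambda=\infty$ above $\frac14$, this forces $P_d^\delta\le\frac14$. It also allows us to apply Lemma~\ref{lem:emb}. Theorem~\ref{thm:cycle} for $\tilde p$ itself gives $\agr(\phi_d,r)\ge\lambda k_\delta$. Adding the two bounds in Proposition~\ref{prop:dec} proves \eqref{eq:main}.

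In \eqref{eq:chain}, the first inequality is part of Lemma~\ref{lem:emb} and the second is $\Lambda\ge\Lambda_1$. The third follows from $\bar P_d^\delta\le(\frac14-\delta^2)P_d^\delta$ and
\[
k_\delta=\int_0^{\ell_\delta}t\,F(t)(1-F(t))\,dt\ \ge\ \bigl(\tfrac14-\delta^2\bigr)\tfrac{\ell_\delta^2}2 .\qedhere
\]
\end{proof}

\section{The Tradeoff Frontier}\label{sec:frontier}

A coarser embedding can hide cycles and thereby lower the agreement cost. The next result gives the exact lower boundary of this tradeoff in terms of the cycles of the true preference.

\begin{cor}\label{cor:frontier}
Fix $\delta\in(0,\frac12)$. Every embedding and every reward built on it satisfy
\[
\emb(\phi_d)+\agr(\phi_d,r)\ge k_\delta\Lambda(P_\infty^\delta).
\]
For each $P\in[0,\frac14]$, every pair of nonnegative numbers with sum $k_\delta\Lambda(P)$ equals $(\emb,\min_r\agr)$ in some instance with $P_\infty^\delta=P$.
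\end{cor}

\begin{proof}
The inequality is Theorem~\ref{thm:cycle} for $\bar p$, combined with Proposition~\ref{prop:dec}. For the converse, take the instance of Theorem~\ref{thm:sharp}(1) with $e=0$, so that $\tilde p=\bar p$. Append to the prompt an independent bit that equals $1$ with probability $\omega$, and make the embedding constant when the bit is $1$. The excess loss of $r=0$ is still $k_\delta\Lambda(P)$, so this reward is optimal. The loss is entirely embedding loss when the bit is $1$, because then $\tilde p=\frac12$, and entirely agreement cost otherwise. Now let $\omega$ range over $[0,1]$.
\end{proof}

\citet[Theorem~4.3]{dong} obtain a related floor for $r\in\mathcal R_d$, assuming H\"older utilities and a separating embedding. Their floor counts only cycles with margin $2\delta$ and subtracts an approximation error. Corollary~\ref{cor:frontier} removes these assumptions and both losses.

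\section{Conclusion}

We have determined the smallest excess loss of a scalar reward given its embedding error and the probability of $\delta$-cycles. The answer needs no restriction on the reward, and its dependence on the cycle probability is governed by regular tournaments of odd order.

Two restricted versions of the problem remain open. For pooled preferences the lower bound always holds, but we prove it sharp only when $e_d+\delta^2\Lambda(P_d^\delta)<\frac1{36}$. Also, our extremal instances use one prompt at the vertices of $\Lambda$ and two prompts between them. We do not determine the minimum between vertices when only one prompt is allowed.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Let $\psi(t)=\log\cosh(t/2)$, so that $\psi'=F-\frac12$ and $\psi''=F(1-F)$. From $F(t)=e^{t/2}/(2\cosh(t/2))$ we get, for $|\xi|\le\frac12$,
\begin{equation}\label{eq:kl}
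\KL\bigl(\tfrac12+\xi\,\big\|\,F(t)\bigr)=K(\xi^2)-\xi t+\psi(t).
\end{equation}
From now on, $\xi=\bar p-\frac12$ and $\tilde\xi=\tilde p-\frac12$.

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
For every finite $\gG$-measurable $t$, \eqref{eq:kl} gives
\[
\E[\KL(\bar p\|F(t))\mid\gG]=\E[K(\xi^2)\mid\gG]-K(\tilde\xi^2)+\KL(\tilde p\|F(t)).
\]
Take $t=F^{-1}(\tilde p)$ where $0<\tilde p<1$. Elsewhere $\bar p=\tilde p$ almost surely. Hence
\begin{equation}\label{eq:emb}
\emb(\phi_d)=\E\bigl[K(\xi^2)-K(\tilde\xi^2)\bigr].
\end{equation}
Taking $t=\Delta r$ and integrating now proves the proposition.
\end{proof}

\subsection{Proofs for Subsection~\ref{sub:rare}}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Write $p=\frac12+\delta$, $\ell=\ell_\delta$, $k=k_\delta$ and $f(t)=\KL(p\|F(t))=k-\delta t+\psi(t)$.

\medskip\noindent\textbf{(1) Convexity on a half-line.}
Let $0\le s\le\ell$ and $q=F(s)\in[\frac12,p]$, and put $D(s)=\KL(q\|\frac12)=s\psi'(s)-\psi(s)$. Since $u(1-u)$ decreases on $[\frac12,1]$,
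\begin{equation}\label{eq:two}
f(s)=\int_q^p\frac{p-u}{u(1-u)}\,du\ge\frac{(p-q)^2}{2q(1-q)},\qquad
D(s)=\int_0^st\,\psi''(t)\,dt\ge\frac{q(1-q)s^2}2 .
\end{equation}
The first inequality says that $2ff''\ge(f')^2$, so $h=\sqrt f$ is convex on $[0,\ell]$. As $h$ is continuous, nonincreasing and constant after $\ell$, it is convex on $[0,\infty)$.

\medskip\noindent\textbf{(2) Two equal gaps.}
We show that
\begin{equation}\label{eq:equal}
h(-2s)+2h(s)\ge3\sqrt k\qquad\text{for all }s\ge0 .
\end{equation}
The left side is nondecreasing for $s\ge\ell$, so we may assume $s\le\ell$. Multiplying the bounds in \eqref{eq:two} gives $(p-q)s\le2\sqrt{f(s)D(s)}$. Therefore
\[
k=f(s)+D(s)+(p-q)s\le\bigl(h(s)+\sqrt{D(s)}\bigr)^2 .
\]
Since $h(s)\le\sqrt k$, it follows that $(\sqrt k-h(s))^2\le D(s)$.

Next, $\psi(2s)+2\psi(s)-6D(s)\ge0$. Indeed, this function vanishes at $0$, and with $\tau=\tanh(s/2)$ its derivative is
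\begin{align*}
\frac{2\tau}{1+\tau^2}+\tau-3(1-\tau^2)\artanh\tau
&=(1-\tau^2)\Bigl[\frac{3\tau+\tau^3}{1-\tau^4}-3\artanh\tau\Bigr]\\
&=(1-\tau^2)\sum_{i\ge0}\Bigl[\Bigl(3-\frac3{4i+1}\Bigr)\tau^{4i+1}+\Bigl(1-\frac3{4i+3}\Bigr)\tau^{4i+3}\Bigr]\ge0 .
\end{align*}
The linear terms in $f(-2s)+2f(s)$ cancel, so
\[
h(-2s)^2+2h(s)^2=3k+\psi(2s)+2\psi(s)\ge3k+6\bigl(\sqrt k-h(s)\bigr)^2 .
\]
This rearranges to $h(-2s)^2\ge(3\sqrt k-2h(s))^2$, which proves \eqref{eq:equal}.

\medskip\noindent\textbf{(3) General gaps.}
This step is the three-variable case of the half convex function theorem \citep{cirtoaje}, and we include the argument. If two of the gaps are nonnegative, say $t_1$ and $t_2$, apply convexity to them and then \eqref{eq:equal} with $s=(t_1+t_2)/2$.

Otherwise we may write $t_2=-2s_2$, $t_3=-2s_3$ and $t_1=2(s_2+s_3)$ with $s_2,s_3>0$. Convexity gives $h(s_i)\le(1-s_i/t_1)\sqrt k+(s_i/t_1)h(t_1)$, and hence $2h(s_2)+2h(s_3)\le3\sqrt k+h(t_1)$. By \eqref{eq:equal},
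\[
h(t_2)+h(t_3)\ge6\sqrt k-2h(s_2)-2h(s_3)\ge3\sqrt k-h(t_1).\qedhere
\]
\end{proof}

\subsection{Proofs for Subsection~\ref{sub:frequent}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For a matrix $B$, write $\|B\|^2=\sum_{i,i'}\mu_i\mu_{i'}B_{ii'}^2$.

\medskip\noindent\textbf{(1) Counting cycles.}
Three independent draws from $\mu$ are distinct with probability $1-3\sigma_2+2\sigma_3$. The squared sum of $S$ around them is $9$ on a cyclic triple, $1$ on any other distinct triple, and $0$ if a vertex repeats. Thus \eqref{eq:hodge} reads
\[
8P(\mu)+1-3\sigma_2+2\sigma_3=3(1-\sigma_2)-6V,
\]
which is the stated identity.

\medskip\noindent\textbf{(2) A dual certificate.}
Let $B$ minimize $\|B\|^2$ among antisymmetric matrices with entries in $[-1,1]$ and $B\mu=s$. This set is compact and contains $S$. We claim that $\|B\|^2\le3V$.

Take vertices $i,i',i''$ with $C:=B_{ii'}+B_{i'i''}+B_{i''i}>0$. They are necessarily distinct. Decrease these three entries by $\varepsilon\mu_{i''}$, $\varepsilon\mu_i$ and $\varepsilon\mu_{i'}$ respectively, keeping $B$ antisymmetric. This preserves $B\mu$ and changes $\|B\|^2$ by $-4\varepsilon\mu_i\mu_{i'}\mu_{i''}C+O(\varepsilon^2)$. By minimality the move is infeasible for small $\varepsilon>0$, so one of the three entries equals $-1$. If the other two are $\beta$ and $\beta'$, then
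\[
0<C=\beta+\beta'-1\le\min\{\beta,\beta',1\}.
\]
Hence $C^2$ is at most the average of the squares of the three entries. The same holds when $C<0$, by reversing the triple, and trivially when $C=0$. Averaging over triples and using \eqref{eq:hodge} gives $3\|B\|^2-6V\le\|B\|^2$, which proves the claim.

\medskip\noindent\textbf{(3) Bounding the cost.}
Let $\beta\in[-1,1]$. Nonnegativity of \eqref{eq:kl} and convexity of $K$ give $\psi(t)\ge\delta\beta t-K(\delta^2\beta^2)\ge\delta\beta t-\beta^2k_\delta$. Therefore
\[
h(t)^2\ge k_\delta(1-\beta^2)-\delta(1-\beta)t
\]
for $t\le\ell_\delta$. This extends to $t>\ell_\delta$, where the left side is constant and the right side is nonincreasing. Apply it to each arc $i\to i'$ with $\beta=B_{ii'}$ and $t=r_i-r_{i'}$. Summing gives
\[
A(\mu)\ge k_\delta\bigl(1-\sigma_2-\|B\|^2\bigr)-\delta\sum_{i,i'}\mu_i\mu_{i'}(S-B)_{ii'}(r_i-r_{i'}).
\]
By antisymmetry, the last sum equals $2\sum_i\mu_ir_i\,((S-B)\mu)_i=0$. Step~(2) completes the proof.
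\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Put $c=b-a$ and $Q(z)=z(z-a)(z-b)$. We must show that $\sum_iQ(\mu_i)+\frac75V\ge0$. Since $j\ge2$, we have $b\le2a$, and hence $c\le a$ and $c\le(a+b)/3$. We use the identities
\begin{equation}\label{eq:tangent}
Q(z)-cb(z-b)=(z-b)^2(z+c),\qquad Q(z)-ca(a-z)=(z-a)^2(z-c).
\end{equation}

\noindent\textbf{(1) A bound for any group of vertices.}
We claim that every finite family of numbers $z_i\ge0$ with sum $m$ satisfies
\begin{equation}\label{eq:tent}
\sum_iQ(z_i)\ge c\,\min\bigl\{b\,(m-(j-1)b),\ a\,(ja-m)\bigr\}.
\end{equation}
This is clear for $m=0$. For $m>0$, minimize the left side over nonnegative families of the same length and sum, and choose a minimizer with the smallest number $J$ of positive entries. Two positive entries $z,z'$ with sum $t$ contribute
\[
Q(z)+Q(z')=Q(t)-zz'\bigl(3t-2(a+b)\bigr).
\]
If $3t\le2(a+b)$, replacing them by $t$ and $0$ would contradict the choice of $J$. So $3t>2(a+b)$, and minimality forces $z=z'$. All positive entries thus equal $m/J$, and $m/J>(a+b)/3\ge c$ if $J\ge2$.

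If $J\le j-1$, the first identity in \eqref{eq:tangent} gives $JQ(m/J)\ge cb(m-Jb)\ge cb(m-(j-1)b)$. If $J\ge j$, the second gives $JQ(m/J)\ge ca(Ja-m)\ge ca(ja-m)$. This proves \eqref{eq:tent}.

\medskip\noindent\textbf{(2) Splitting at one vertex.}
If no weight lies in $(a,b)$, every $Q(\mu_i)$ is nonnegative and we are done. Otherwise fix a vertex $i$ with $z:=\mu_i\in(a,b)$. Its out-neighbors and in-neighbors have total weights $m_\pm=(1-z\pm s_i)/2$. Since $(2j-1)b=(2j+1)a=1$,
\[
m_\pm-(j-1)b=\tfrac12(b-z\pm s_i),\qquad ja-m_\pm=\tfrac12(z-a\mp s_i).
\]
Apply \eqref{eq:tent} to the two neighborhoods and add. With $\bar a=(a+b)/2$, we obtain
\[
\sum_{i'\ne i}Q(\mu_{i'})\ge\min\Bigl\{cb(b-z),\ ca(z-a),\ \tfrac c2\bigl[b(b-z)+a(z-a)\bigr]-c\bar a|s_i|\Bigr\}.
\]
Since $z>a\ge c$, the first two expressions are at least $-Q(z)$ by \eqref{eq:tangent}. For the third we use $V\ge zs_i^2$. It remains to show that
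\[
R:=Q(z)+\tfrac c2\bigl[b(b-z)+a(z-a)\bigr]+\bigl(\tfrac75zs_i^2-c\bar a|s_i|\bigr)\ge0 .
\]

\noindent\textbf{(3) The remaining case.}
Write $z=\bar a+cu/2$ with $|u|<1$. Since $c=\bar a/j$, we have $z=\bar a\zeta$ with $\zeta=1+u/(2j)$. In units of $c^2\bar a/4$, the first term of $R$ equals $-\zeta(1-u^2)$ and the second equals $4-2\zeta$. Minimizing over $|s_i|$ shows that the third is at least $-5/(7\zeta)$. Thus
\[
\frac{4R}{c^2\bar a}\ge4-3\zeta+\zeta u^2-\frac5{7\zeta}.
\]
If $u\le0$, then $\frac34\le\zeta\le1$, and the right side is at least $1-\frac{20}{21}>0$. If $u\ge0$, then $1\le\zeta\le1+\frac u4$, and it is at least $\frac27-\frac34u+u^2\ge\frac27-\frac9{64}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
It suffices to prove the bound with $\Lambda_j$ in place of $\Lambda$ for each $j$. The case $j=1$ is Proposition~\ref{prop:linear}. Fix $j\ge2$, with $a$ and $b$ as in Lemma~\ref{lem:parity}.

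\medskip\noindent\textbf{(1) Tournaments.}
Since $3(a+b)\le\frac85$, Lemmas~\ref{lem:dual} and~\ref{lem:parity} give
\[
1-4P(\mu)=\sigma_3+3V\ge(a+b)\sigma_2-ab+\tfrac85V\ge(a+b)(\sigma_2+3V)-ab .
\]
We have $a+b=4j/(4j^2-1)$ and $ab=1/(4j^2-1)$. The inequality in Lemma~\ref{lem:dual} therefore yields
\begin{equation}\label{eq:facet}
A(\mu)\ge k_\delta\Bigl(1-\frac{1-4P(\mu)+ab}{a+b}\Bigr)=k_\delta\Lambda_j(P(\mu)).
\end{equation}

\noindent\textbf{(2) Oriented graphs.}
Fix an oriented graph and its scores. Among the probability vectors minimizing $A(\mu)-k_\delta\Lambda_j(P(\mu))$, choose one with smallest support. Suppose two vertices of the support are not joined by an arc. No arc or cyclic triple contains both, so the objective is affine as weight moves between them. Moving all their weight to one of the two then shrinks the support without increasing the objective, a contradiction. The support is thus a tournament, and the minimum is nonnegative by Step~(1). Hence \eqref{eq:facet} holds for all oriented graphs, scores and weights.

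\medskip\noindent\textbf{(3) General preferences.}
Draw $x$ and then $y_1,\dots,y_N$. Put $i\to i'$ when $p(x,y_i,y_{i'})\ge\frac12+\delta$, and set $r_i=r(x,y_i)$ and $\mu_i=1/N$. By \eqref{eq:edge},
\[
\E[A(\mu)]\le\bigl(1-\tfrac1N\bigr)\E[\KL(p\|F(\Delta r))],\qquad\text{while}\qquad
\E[P(\mu)]=\bigl(1-\tfrac1N\bigr)\bigl(1-\tfrac2N\bigr)P^\delta(p).
\]
Take expectations in \eqref{eq:facet}, using that $\Lambda_j$ is affine, and let $N\to\infty$.
\end{proof}

\subsection{Proofs for Subsection~\ref{sub:emb}}

\begin{proof}[Proof of Lemma~\ref{lem:emb}]
Let $v=\E[\xi^2\mid\gG]-\tilde\xi^2\ge0$, so that $\E[v]=e_d$. Using an independent coin, choose an event $\Omega\subseteq\{|\tilde\xi|\ge\delta\}$ of probability exactly $\lambda$. Put $Z=v+\delta^2\mathbf 1_\Omega$. Then $Z\le v+\tilde\xi^2\le\frac14$ and $\E[Z]=e_d+\lambda\delta^2$, which proves the first assertion.

By \eqref{eq:emb}, conditional Jensen, and the fact that a convex function has nondecreasing increments,
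\[
\emb\ge\E\bigl[K(\tilde\xi^2+v)-K(\tilde\xi^2)\bigr]\ge\E\bigl[K(Z)-K(\delta^2\mathbf 1_\Omega)\bigr]=\E[K(Z)]-\lambda k_\delta .
\]
It remains to show that $\E[K(Z)]\ge\Phi_\delta(e_d,\lambda)\ge2e_d+\lambda k_\delta$.

Suppose first that $e_d\ge(1-\lambda)\delta^2$. The first inequality is then Jensen's. For the second, $e_d+\lambda\delta^2\ge\delta^2$ and $K(t)-2t$ is nonnegative and nondecreasing, so
\[
K(e_d+\lambda\delta^2)-2(e_d+\lambda\delta^2)\ge k_\delta-2\delta^2\ge\lambda(k_\delta-2\delta^2).
\]

Otherwise put $v_0=e_d/(1-\lambda)<\delta^2$. Convexity gives $K(Z)\ge k_\delta+K'(v_0)v$ on $\Omega$, and $K(Z)\ge K(v_0)+K'(v_0)(v-v_0)$ off $\Omega$. The terms containing $K'(v_0)$ have total expectation zero. Hence
\[
\E[K(Z)]\ge\lambda k_\delta+(1-\lambda)K(v_0)=\Phi_\delta(e_d,\lambda).
\]
The second inequality follows from $K(v_0)\ge2v_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

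\begin{proof}
\textbf{(1) Equality.}
Let $\gY=[0,1)^2$, write $y=(z,w)$, and use the embedding $\phi_1(x,y)=z$. The hidden coordinate $w$ is uniform and independent of $(x,z)$.

If $P<\frac14$, write $(P,\lambda)$ as a convex combination of two consecutive vertices of $\Lambda$. Use one prompt for each vertex, with the coefficients as probabilities. On the prompt belonging to the odd integer $m$, let $z$ be uniform on $\{0,\frac1m,\dots,\frac{m-1}m\}$. If $P=\frac14$, use one prompt with $z$ uniform on $[0,1)$. In either case, $\Prob(z\ne z')=\lambda$.

Let $S(z,z')=\sgn\sin(2\pi(z-z'))$. Because $m$ is odd, $|S|=\mathbf 1\{z\ne z'\}$ almost surely, and $\E[S\mid x,z]=0$ by symmetry. By the identity in Lemma~\ref{lem:dual}, a triple is cyclic for $S$ with probability $\frac14(1-m^{-2})$ on the prompt belonging to $m$. In the continuous case, \eqref{eq:hodge} gives probability $\frac14$. The overall probability is therefore $P$.

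For $\rho\in(0,1]$, define the antisymmetric function
\[
T_\rho(y,y')=
\begin{cases}
S(z,z'),& z\ne z'\text{ and }w,w'\le\rho,\\
\sgn(w-w'),&\text{otherwise}.
\end{cases}
\]
Then $|T_\rho|=1$ almost surely, and exchanging $w$ with $w'$ shows that $\E[T_\rho\mid x,z,z']=\rho^2S$. Set $\bar p=\frac12+\alpha T_\rho+\beta S$, where
\[
\begin{array}{llll}
\alpha=\sqrt{e/(1-\lambda)},&\beta=\delta-\alpha,&\rho=1,&\text{if }e<(1-\lambda)\delta^2,\\[2pt]
\alpha=\sqrt{e+\lambda\delta^2},&\beta=0,&\rho=\sqrt{\delta/\alpha},&\text{if }e\ge(1-\lambda)\delta^2.
\end{array}
\]
In both cases $\alpha,\beta\ge0$, $\alpha+\beta\le\frac12$ and $\alpha\rho^2+\beta=\delta$. So $\bar p$ is a preference and $\tilde p=\frac12+\delta S$. It follows that $P_d^\delta=P$ and $\bar P_d^\delta=(\frac14-\delta^2)P$.

In the first case, $|\xi|$ equals $\delta$ when $z\ne z'$ and $\alpha$ when $z=z'$, almost surely. In the second case, $|\xi|=\alpha$ almost surely. In both,
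\[
e_d=\E[\xi^2]-\lambda\delta^2=e,\qquad\gL(0)-\gL^\ast=\E[K(\xi^2)]=\Phi_\delta(e,\lambda).
\]

\noindent\textbf{(2) Pooled preferences.}
Write $z=(\zeta+H)/2$ with $\zeta\in[0,1)$ and $H\in\{0,1\}$. Then $S=(-1)^{H-H'}\sgn(\zeta-\zeta')$. Define
\[
v_1=\zeta+2H,\qquad v_2=\zeta-2H,\qquad v_3=-\zeta .
\]
Checking the cases $H=H'$ and $H\ne H'$ gives $\sum_{l=1}^3\sgn(\Delta v_l)=S$. Almost surely, all three differences are nonzero when $z\ne z'$. With $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,1,-1)$ and $M>0$, put
\[
u_l(y)=M^3\epsilon_l\max\{w,\rho\}+M^2v_l(z)+M\epsilon_lw .
\]
For large $M$, the sign of $\Delta u_l$ is decided by the first of the three terms that differs between $y$ and $y'$. Hence, almost surely as $M\to\infty$,
\[
\sum_{l=1}^3\bigl(F(\Delta u_l)-\tfrac12\bigr)\to\tfrac12T_\rho,\qquad
\sum_{l=1}^3\bigl(F(M\Delta v_l)-\tfrac12\bigr)\to\tfrac12S .
\]

The hypotheses give $\alpha+\beta<\frac16$. Choose rationals $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'<\frac16$. Form a finite population in which each utility $u_l$ is held by a fraction $2\alpha'$, each $Mv_l$ by a fraction $2\beta'$, and the zero utility by the rest. As $M\to\infty$, bounded convergence gives
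\[
\xi\to\alpha'T_\rho+\beta'S,\qquad\tilde\xi\to(\alpha'\rho^2+\beta')S\qquad\text{almost surely}.
\]
Since $\alpha'\rho^2+\beta'>\delta$, the indicator of a $\delta$-cycle converges to the indicator of a cyclic triple of $S$. Thus $P_d^\delta\to P$. The limits of $e_d=\E[\xi^2-\tilde\xi^2]$, of $\gL(0)-\gL^\ast=\E[K(\xi^2)]$ and of $\bar P_d^\delta$ tend to the values in part~1 as $(\alpha',\beta')\to(\alpha,\beta)$. A diagonal sequence completes the construction.

\medskip\noindent\textbf{(3) Large margins.}
The win probabilities $q_1,q_2,q_3$ of one Bradley--Terry annotator around a triple satisfy $q_1q_2q_3=(1-q_1)(1-q_2)(1-q_3)$. With $\tau_l=2q_l-1\in(-1,1)$, this reads $\tau_1+\tau_2+\tau_3=-\tau_1\tau_2\tau_3$. Hence $|\sum_l(q_l-\frac12)|<\frac12$. This strict bound survives averaging over annotators and conditioning on the prompt and the three embeddings. So the sum of $\tilde\xi$ around a triple has absolute value less than $\frac12$ almost surely. On a $\delta$-cycle that absolute value is at least $3\delta$, so $P_d^\delta=0$ for $\delta\ge\frac16$.
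\end{proof}

\end{document}
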